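\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{THEOREM}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\remark}{\medskip\noindent{\it Remark: }}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Generic Uniqueness of Equilibrium in Trading Networks with Middlemen and Patient Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the search and bargaining model of Nguyen, Subramanian and Berry on an arbitrary directed network with positive transaction costs, where middlemen may resell to one another. We prove that, for almost all costs, the outcome of limit stationary equilibrium is unique once agents are patient enough. Whenever no cycle of the network has zero net cost, all equilibria have the same limit prices as the discount factor tends to one. A four-node example shows that this condition cannot be dropped. Under the same condition we obtain network-wide comparative statics, a bound on the number of links with delay, and a formula for the division of surplus. For integer costs and no resale between middlemen, we compute the limit prices in pseudo-polynomial time.
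\end{abstract}

\section{Introduction}

A good usually changes hands several times before it is consumed, and each intermediary pays for it before negotiating its resale. \citet{NSB13} built a model of such markets in which large populations of producers, middlemen and consumers meet at random along the links of a network and bargain. They proved that a \emph{limit stationary equilibrium} exists when no route contains more than one middleman, and they used small networks to exhibit delay and surprising divisions of surplus. They noted that equilibrium may fail to be unique, and left more general networks for future work.

The purpose of the model is to explain how the network determines who trades and who earns what. This requires a determinate equilibrium, and there is good reason to doubt that there is one. Prices decide which links are used, the links in use decide the inventories of middlemen, and inventories decide outside options and hence prices. Such a loop can sustain several steady states.

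Our main result, Theorem~\ref{thm:main}, is that patience removes this multiplicity. \emph{On every network, for almost all positive transaction costs, sufficiently patient agents have exactly one equilibrium outcome.} The outcome includes all payoffs, inventories and trade volumes. Chains of middlemen may have any length, the network may contain cycles, and the values, population sizes and meeting probabilities are arbitrary. We describe three further aspects of the analysis.

\subsection*{Ties between routes}
Call the costs \emph{tie-free} if, around every cycle, the links pointing one way cost a different amount from the links pointing the other way. This explicit condition already forces all equilibria to have the same limit prices. In the class of networks studied by \citet{NSB13}, it makes payoffs exactly unique above an explicit discount factor. Without it, uniqueness fails. We give a network with four nodes and one tie that has two pure equilibria for every discount factor near one. One producer earns almost twice as much in the first as in the second.

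\subsection*{Competition}
With tie-free costs, a local change in competition moves all limit prices in the same direction. For example, a new producer node, attached anywhere, weakly hurts every existing producer and weakly helps every consumer. This holds however much the entry reroutes trade and changes inventories.

\subsection*{Delay and the share of surplus}
With tie-free costs and patient agents, the number of links with delay is smaller than the number of producer and consumer nodes, however many middlemen there are. The market splits into clusters, and the price level of a cluster is a weighted average whose weights are set by inventories. For integer costs and no resale between middlemen, a descending-price procedure finds the limit prices.

\subsection{Related Work}

The closest work is \citet{NSB13}, which places the middlemen of \citet{RW87} on a network. It proves that patient agents use cheapest routes. It establishes uniqueness on the network with two links, and uniqueness among pure equilibria in a six-node example. The journal version \citep{NSB16} characterizes trade patterns and market segmentation for patient agents. Our detailed comparisons are with the 2013 text. Under a different matching rule, \citet{N12} shows that limit stationary equilibria may not exist.

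General uniqueness theorems are known when agents leave after one agreement and are replaced. \citet{M11} proves that payoffs are then unique and gives a procedure for their patient limit, and \citet{N15} characterizes stationary payoffs of coalitional bargaining by a convex program. In those models the chance of meeting a partner is exogenous, so the loop through inventories is absent. It is also absent from \citet{M18}, where a single unit is resold through a network. With endogenous inventories in a single market, \citet{NWW19} find uniqueness when middlemen hold goods and multiplicity when they hold assets, and \citet{GWW24} find self-fulfilling fluctuations. We know of no earlier uniqueness theorem for arbitrary networks with endogenous inventories.

Our proof looks at the nodes where two price vectors differ most, a step familiar from the theory of gross substitutes. The new ingredient is Lemma~\ref{lem:comp}, which compares two steady states by following the flow of goods through some nodes and the flow of bargaining rents through others. The descending-price procedure is in the spirit of \citet{DGS86}. Our encoding of mean payoff games uses their description by max and min inequalities, as in \citet{AGG12}.

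Section 2 sets out the model and Section 3 states the uniqueness theorem. Section 4 treats ties and competition. Section 5 treats delay, surplus and computation. Section 6 lists open questions, and most proofs are in the Appendix.

\section{The Model}

The model is that of \citet{NSB13}, with links between middlemen allowed and with strictly positive costs.

\subsubsection*{Trading Network:}
The network is a finite directed graph with $n$ nodes and link set $\cE$. Its nodes are producers $\cP$, middlemen $\cM$ and consumers $\cC$. No link enters a producer or leaves a consumer, and we call these two kinds of node \emph{terminals}. Node $i$ has $N_i\ge1$ agents. A consumer at $c$ values one item at $V_c\ge0$. We put $b_c=V_c$ for consumers, $b_i=0$ for other nodes, and $\bar V=\max_i b_i$. A trade on link $e=(i,j)$ moves an item from $i$ to $j$ and costs $C_e>0$.

Cycles and forests always refer to the underlying undirected multigraph. The \emph{net cost} of a cycle is the cost of the links that it traverses forward, minus the cost of those that it traverses backward.

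\begin{definition}
Let $\gamma(C)$ be the least absolute net cost of a cycle, with $\gamma(C)=\infty$ if the network is a forest. The costs $C$ are tie-free if $\gamma(C)>0$.
\end{definition}

\subsubsection*{The Bargaining Process:}
In each period link $e$ is drawn with probability $\pi_e>0$, where $\sum_e\pi_e\le1$. One agent is drawn uniformly from each end. A middleman can store one item, so trade is feasible only if the seller has an item and the buyer has none. In that case a fair coin chooses who makes a take-it-or-leave-it offer. Producers and consumers who trade are replaced by identical agents, while middlemen stay forever. The discount factor is $\delta\in(0,1)$.

\subsubsection*{Replicated Economy:}
The $k$th replica has $kN_i$ agents at node $i$ and discount factor $\delta^{1/k}$ per period. We study the limit $k\to\infty$, and write $\rho=2\ln(1/\delta)$. Agents are patient when $\rho$ is small.

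\section{Solution Concept And Uniqueness Of Equilibrium}

\subsection{Limit stationary equilibrium}

Let $\mu_i\in[0,1]$ be the fraction of agents at $i$ who hold an item, with $\mu_p=1$ for producers and $\mu_c=0$ for consumers. Let $\lambda_e\in[0,1]$ be the probability that a feasible pair on $e$ trades. Let $u_1(i)$ and $u_0(i)$ be the payoffs with and without an item. The \emph{price} at a node, the gain from trade on a link, and the \emph{flow} on a link are
\[
v_i=u_1(i)-u_0(i),\qquad z_{ij}=v_j-v_i-C_{ij},\qquad f_{ij}=\pi_{ij}\lambda_{ij}\mu_i(1-\mu_j).
\]
We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

\begin{definition}\label{def:eq}
A limit stationary equilibrium is a triple $(\lambda,\mu,u)$ with the following properties.
\begin{itemize}
\item $u_0(p)=0$ for $p\in\cP$, $u_1(c)=V_c$ for $c\in\cC$, and all other payoffs satisfy
\begin{equation}\label{eq:u}
u_1(i)=\frac1{\rho N_i}\sum_{j:(i,j)\in\cE}\pi_{ij}(1-\mu_j)z_{ij}^+,\qquad
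u_0(i)=\frac1{\rho N_i}\sum_{h:(h,i)\in\cE}\pi_{hi}\mu_hz_{hi}^+.
\end{equation}
\item $\lambda_e=1$ if $z_e>0$, and $\lambda_e=0$ if $z_e<0$.
\item The flow is balanced: inflow equals outflow at every middleman.
\end{itemize}
Its outcome is $(u,\mu,f)$.
\end{definition}

A producer thus earns $v_p$ and a consumer earns $V_c-v_c$. A middleman node is \emph{active} if positive flow passes through it, and \emph{idle} otherwise. By convention idle middlemen hold nothing: $\mu_m=0$. Lemma~\ref{lem:basic} shows that this convention affects neither payoffs nor flows.

\citet{NSB13} require the stationary distributions of the replicas to concentrate at $\mu$. The following supporting lemma shows that the balance condition expresses the same requirement.

\begin{lemma}\label{lem:exist}
An equilibrium exists for every $\delta$. If its trade probabilities are used and its idle nodes start empty, the stationary distributions of the replicas converge to the point mass at $\mu$. Conversely, for any trade probabilities, a point-mass limit has balanced flow.
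\end{lemma}
\proof See Appendix~\ref{app:exist}.

\subsection{Uniqueness of a limit stationary equilibrium}

Define two constants that depend on neither the costs nor $\delta$:
\[
\kappa=\Big(\frac{\min_e\pi_e}2\Big)^n,\qquad K=\frac{\bar V\max_iN_i}{\min_e\pi_e}\Big(1+\frac1\kappa\Big)^n .
\]

\begin{theorem}\label{thm:main}
Fix any network and any $\pi$, $N$ and $V$.
\begin{enumerate}
\item[(i)] For every tie-free cost vector $C$ there is a price vector $v^*$ such that, whenever
\begin{equation}\label{eq:patient}
2n^2K\rho<\gamma(C),
\end{equation}
every equilibrium satisfies $\|v-v^*\|_\infty\le nK\rho$.
\item[(ii)] If \eqref{eq:patient} holds and no link joins two middlemen, all equilibria have the same payoffs.
\item[(iii)] There is an open set $\cO\subseteq(0,\infty)^{\cE}$, whose complement has measure zero, such that for each $C\in\cO$ there is $\delta^*<1$ with the following property. For every $\delta\in(\delta^*,1)$ there is exactly one equilibrium outcome, and this outcome converges as $\delta\to1$.
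\end{enumerate}
\end{theorem}
\proof See Appendix~\ref{app:main}.

\remark Mixed equilibria are included throughout. Parts (i) and (iii) place no restriction on the network. On a forest, \eqref{eq:patient} holds for every $\delta$. We call $v^*$ the \emph{limit prices}.

\subsection{Comparing two steady states}\label{sec:compare}

The proof works with a system from which the discount factor has been removed. A link is \emph{tight} at prices $v$ if $z_e=0$.

\begin{definition}
A patient solution at costs $C$ is a tuple $(v,\mu,\lambda,y)$, with $y\ge0$ and balanced flow, such that
\begin{gather}
z_e\le0,\qquad \lambda_e>0\Rightarrow z_e=0,\qquad y_e>0\Rightarrow\lambda_e=1\qquad\text{for all links }e,\label{eq:slack}\\
N_i(v_i-b_i)=\sum_{j}\pi_{ij}(1-\mu_j)y_{ij}-\sum_h\pi_{hi}\mu_hy_{hi}\qquad\text{for all nodes }i.\label{eq:node}
\end{gather}
\end{definition}
The convention on idle middlemen applies here too. Substituting $y=z^+/\rho$ in Definition~\ref{def:eq} gives an exact correspondence:
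\begin{equation}\label{eq:shift}
\text{equilibria at $(C,\delta)$ are the patient solutions $(v,\mu,\lambda,y)$ at costs $C+\rho y$.}
\end{equation}

Call $w_e=f_ey_e$ the \emph{rent} on link $e$. A \emph{configuration} is any triple $(\mu,f,w)$ in which $\mu_m<1$ for all middlemen, $f$ is balanced, $w\ge0$, and
\[
0\le f_{ij}\le\pi_{ij}\mu_i(1-\mu_j),\qquad w_{ij}>0\ \Rightarrow\ f_{ij}=\pi_{ij}\mu_i(1-\mu_j)>0.
\]
The \emph{net rent} of node $i$ in a configuration is
\begin{equation}\label{eq:R}
R_i=\frac{\sum_jw_{ij}}{\mu_i}-\frac{\sum_hw_{hi}}{1-\mu_i},
\end{equation}
with $0/0=0$. By Lemma~\ref{lem:basic}, a patient solution has $v\ge0$ and gives a configuration. Equation \eqref{eq:node} then says
\begin{equation}\label{eq:Rv}
R_i\le N_i(v_i-b_i),\quad\text{with equality unless $i$ is an idle middleman.}
\end{equation}

The key lemma says, roughly, that a set of nodes trading on a forest cannot sustain higher prices while importing more and exporting less.

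\begin{lemma}\label{lem:comp}
Let $(v',\mu',\lambda',y')$ be a patient solution for data $(C',N',b')$, and let $(\mu,f,w)$ be a configuration on the same network with the same $\pi$. No nonempty set of nodes $S$ has all three of the following properties.
\begin{enumerate}
\item[(a)] $v'_i>0$ and $N'_i(v'_i-b'_i)>R_i$ for all $i\in S$.
\item[(b)] The links inside $S$ with $f_e>0$ or $f'_e>0$ form a forest.
\item[(c)] Links leaving $S$ have $y'_e=0$ and $f'_e\le f_e$. Links entering $S$ have $w_e=0$ and $f_e\le f'_e$.
\end{enumerate}
\end{lemma}
\proof See Appendix~\ref{app:comp}.

\section{Competition Among Routes And Traders}

We first show what a single tie can do. Let nodes 1 and 2 be producers, node 3 a middleman and node 4 a consumer. Take $N=(3,2,1,1)$ and $V_4=16$. There are four links, each drawn with probability $1/4$, with costs
\[
C_{13}=4,\qquad C_{23}=1,\qquad C_{34}=1,\qquad C_{24}=2.
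\]
Producer 2 therefore has two equally cheap routes to the consumer.

\begin{theorem}\label{thm:tie}
For every $\delta$ close enough to 1, this network has a pure equilibrium that avoids link $(2,3)$ and a pure equilibrium that uses all links. As $\delta\to1$, the payoff of producer 1 tends to $6/13$ in the first and to $43/179$ in the second.
\end{theorem}
\proof Put $a_e=\pi_ey_e$. The node equations are
\begin{align*}
3v_1&=(1-\mu_3)a_{13},& 2v_2&=(1-\mu_3)a_{23}+a_{24},\\
v_3&=a_{34}-a_{13}-a_{23},& 16-v_4&=\mu_3a_{34}+a_{24}.
\end{align*}
In both cases we impose $z_e=4\rho a_e$ on $(1,3)$, $(3,4)$ and $(2,4)$. The tie then gives $z_{23}=4\rho(a_{24}-a_{34})$. At $\rho=0$ we have $v=(t,t+3,t+4,t+5)$ for some $t$.

If $(2,3)$ is avoided, then $\mu_3=1/2$ and $a_{23}=0$. At $\rho=0$ the resulting square linear system has the unique solution
\[
t=\tfrac6{13},\qquad a_{13}=6t,\qquad a_{24}=2t+6,\qquad a_{34}=7t+4.
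\]
These are positive, and $a_{24}-a_{34}=-4/13<0$.

If all links are used, then $\mu_3=2/3$ and $a_{23}=a_{24}-a_{34}$. At $\rho=0$ the unique solution is
\[
t=\tfrac{43}{179},\qquad a_{13}=9t,\qquad a_{23}=\tfrac6{179},\qquad a_{34}=10t+4+a_{23},\qquad a_{24}=a_{23}+a_{34},
\]
which is again positive. Both systems are nonsingular at $\rho=0$, so the strict inequalities persist for small $\rho>0$. Each $z_e$ then has the required sign.\done

\remark When producer 2 supplies the middlemen, their inventory rises and the consumer gains bargaining power. This lowers the return from selling directly, which makes supplying the middlemen worthwhile. For fixed $\delta$, both equilibria survive small changes in costs. Hence $\delta^*$ in Theorem~\ref{thm:main} cannot be chosen uniformly in $C$. The jump in payoffs found by \citet[Section 5.3]{NSB13} also occurs at a tie. By \eqref{eq:lip} below, limit prices are locally Lipschitz in the costs away from ties.

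\medskip
Away from ties, competition has an unambiguous effect.

\begin{theorem}\label{thm:cs}
Suppose costs are tie-free before and after one of the following changes, and all other data are held fixed. Then every coordinate of $v^*$ at a node common to both markets weakly decreases.
\begin{itemize}
\item The value or the population of a consumer node decreases, or the node is removed.
\item The population of a producer or middleman node increases.
\item A producer node with any set of links is added.
\end{itemize}
\end{theorem}
\proof See Appendix~\ref{app:cs}.

\remark Since $\pi$ is fixed, a larger population means more agents competing for the same meetings. Crowding among middlemen, at any stage of the chain, weakly lowers the limit payoff of every producer and weakly raises that of every consumer.

\section{Comparative Studies With Patient Agents}

The next two theorems describe patient solutions. Every limit point of equilibria as $\delta\to1$ is a patient solution, once its idle middlemen are emptied. Also, $C+\rho y$ is tie-free when \eqref{eq:patient} holds. So by \eqref{eq:shift}, Theorem~\ref{thm:delay}(i) applies directly to the equilibria at such $\delta$.

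\subsection{Endogenous Delay}

A link is \emph{delayed} if $f_e>0$ and $\lambda_e<1$.

\begin{theorem}\label{thm:delay}
Consider a patient solution at tie-free costs.
\begin{enumerate}
\item[(i)] The links with positive flow form a forest. Every active middleman has an outgoing link with positive flow and no delay. At most $|\cP|+|\cC|-1$ links are delayed.
\item[(ii)] Suppose the network is a directed line with any number of middlemen, equal populations, a common link probability $\pi$, total cost $L$ and consumer value $V>L$. Then only the first link can be delayed, and the flow satisfies
\[
\frac f\pi\ \ge\ \min\Big\{\frac3{16},\ \frac{V-L}{2L}\Big\}.
\]
\end{enumerate}
\end{theorem}
\proof See Appendix~\ref{app:delay}.

\remark The bound in (ii) is independent of the length of the line. When a single unit is resold, hold-up shrinks resale values geometrically along a chain \citep{M18}. Here inventories can thin out, which keeps hold-up from compounding.

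\subsection{Share Of Surplus}

A \emph{cluster} is a connected component of the graph formed by all nodes and the links with positive rent. For tie-free costs each cluster is a tree. We can therefore choose numbers $d_i$ and weights $\omega_i>0$ on it such that each of its links $(i,j)$ satisfies
\[
d_j-d_i=C_{ij},\qquad \frac{\omega_j}{\omega_i}=\frac{1-\mu_j}{\mu_i}.
\]

\begin{theorem}\label{thm:share}
In a patient solution at tie-free costs, let $Q$ be a cluster that contains a terminal. Then
\[
v_i=d_i+\frac{\sum_{j\in Q}\omega_jN_j(b_j-d_j)}{\sum_{j\in Q}\omega_jN_j}\qquad\text{for all }i\in Q.
\]
\end{theorem}
\proof Links with positive rent are tight, so $v_i-d_i$ is constant on $Q$. There is no idle middleman in $Q$, so \eqref{eq:Rv} holds with equality. Multiply it by $\omega_i$ and sum over $Q$. Link $(i,j)$ contributes $w_{ij}\big(\omega_i/\mu_i-\omega_j/(1-\mu_j)\big)=0$. Hence $\sum_{i\in Q}\omega_iN_i(v_i-b_i)=0$.\done

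\remark Along a route from $p$ to $c$ within a cluster, $\omega_c/\omega_p=\prod_m(1-\mu_m)/\mu_m$. A middleman whose shelves are mostly empty increases the weight on the consumer's value, and one whose shelves are mostly full reduces it.

\subsection{Computing The Limit Prices}

The clusters and inventories in Theorem~\ref{thm:share} are endogenous. On the networks of \citet{NSB13}, the prices can be found without guessing them.

\begin{theorem}\label{thm:alg}
Consider networks in which no link joins two middlemen, the costs are tie-free positive integers, and the other data are rational.
\begin{enumerate}
\item[(i)] The vector $v^*$ can be computed to within $2^{-r}$ in time polynomial in the input length, $\bar V$ and $r$.
\item[(ii)] Deciding the winner of a mean payoff game reduces in polynomial time to computing one coordinate of $v^*$ to within $\bar V/4$.
\end{enumerate}
\end{theorem}
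\proof See Appendix~\ref{app:alg}.

\remark Without middlemen, \eqref{eq:slack}--\eqref{eq:node} are the optimality conditions for minimizing $\sum_iN_i(v_i-b_i)^2$ subject to $z\le0$, a convex quadratic program. With one layer of middlemen, prices already encode mean payoff games, for which a deterministic quasipolynomial algorithm appeared only recently \citep{OAI26}.

\section{Conclusions And Future Work}

For generic positive costs and patient agents, search and bargaining through middlemen has a single stationary outcome on every network. Ties between routes can destroy uniqueness however patient the agents are. Our results concern limit stationary equilibria. They do not exclude non-stationary equilibria, and they do not show that all equilibria of the finite games approach the stationary one. It also remains to find a threshold on $\delta$ that scales well with the network, and an efficient algorithm for long chains of resale.

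\section{APPENDIX}

The signed sum of $z_e$ around a cycle is minus the net cost of the cycle, and a cycle has at most $n$ links. Hence, for any prices,
\begin{equation}\label{eq:forest}
\text{the links with $|z_e|<\gamma(C)/n$ form a forest.}
\end{equation}
When we compare primed and unprimed quantities, $\Delta$ means primed minus unprimed. For an endpoint $i$ of a link $e$, let $F(i,e)=\Delta f_e$ if $e$ leaves $i$, and $F(i,e)=-\Delta f_e$ if $e$ enters $i$. Define $W(i,e)$ from $\Delta w_e$, and $Y(i,e)$ from $\pi_e\Delta y_e$, in the same way. Each changes sign when $i$ is replaced by the other endpoint.

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

We begin with some bounds.

\begin{lemma}\label{lem:basic}
The following hold in every patient solution, whether or not it obeys the convention on idle middlemen.
\begin{enumerate}
\item[(a)] $0\le v_i\le\bar V$ for all $i$.
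\item[(b)] Each non-consumer with positive price has a directed path to a consumer along which $y>0$. Each middleman with positive price has $1-\mu_m\ge\kappa$.
\item[(c)] $y_e\le K$ for all $e$.
\item[(d)] Active middlemen have positive prices. Resetting $\mu_m=0$ at idle middlemen changes no flow and no term of \eqref{eq:node}, and afterwards $\mu_m<1$ for all middlemen.
\end{enumerate}
\end{lemma}
\proof (a) Prices rise strictly along tight links. A node of minimum price has no tight incoming link, so \eqref{eq:node} gives $v_i\ge b_i\ge0$. A node of maximum price has no tight outgoing link, so $v_i\le b_i\le\bar V$.

(b) If $i\notin\cC$ and $v_i>0$, then \eqref{eq:node} gives a link $(i,j)$ with $y_{ij}>0$, and so $v_j>v_i$. Repeating this leads to a consumer. If $i$ is a middleman, its inflow is at most $1-\mu_i$. Balance gives $a\mu_i\le1-\mu_i$ with $a=\pi_{ij}(1-\mu_j)\le1$, so $1-\mu_i\ge a/2$. Induction back along the path proves the bound. In particular $1-\mu_j\ge\kappa$ at the head of every tight link.

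(c) Let $T_i=\sum_j\pi_{ij}y_{ij}$. By \eqref{eq:node},
$\kappa T_i\le \bar V\max_jN_j+\sum_{h:v_h<v_i}T_h$.
Induction in order of increasing price gives $\sum_iT_i\le(1+1/\kappa)^n\bar V\max_jN_j$.

(d) If $v_m=0$, no incoming link is tight, so $m$ is idle and $\lambda=y=0$ on those links. Then \eqref{eq:node} forces $y=0$ on the outgoing links, and resetting $\mu_m$ changes nothing. If $v_m>0$, some link $(m,j)$ has $\lambda_{mj}=1$ and $\mu_j<1$, so $m$ is idle only if $\mu_m=0$ already.\done

{\it Existence.} On the box $[0,1]^{\cE}\times[0,1]^{\cM}\times[0,\bar V]^n$ of triples $(\lambda,\mu,v)$, define a correspondence as follows. The new $\lambda_e$ is any maximizer of $\lambda_ez_e$ on $[0,1]$. The new $\mu_m$ is $\mu_m$ plus inflow minus outflow, truncated to $[0,1]$. The new $v_i$ is $b_i$ plus $1/N_i$ times the right side of \eqref{eq:node} with $y=z^+/\rho$, truncated to $[0,\bar V]$. Kakutani's theorem gives a fixed point.

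No truncation binds at a fixed point. Indeed, outflow vanishes if $\mu_m=0$, and inflow vanishes if $\mu_m=1$. Likewise, incoming $y$ vanish if $v_i=0$, and outgoing $y$ vanish if $v_i=\bar V$. The fixed point is therefore an equilibrium.

Now let $\rho\to0$. By \eqref{eq:shift} and Lemma~\ref{lem:basic}, the tuples $(v,\mu,\lambda,y)$ stay in a compact set, and their defining conditions are closed. Thus a patient solution exists at every $C$.

\medskip
{\it Convergence.} Links from producers or active middlemen into idle nodes have $\lambda=0$, so idle nodes stay empty. By Kurtz's theorem \citep[Chapter 11]{EK86}, the inventory fractions $x_m(t)$ of the active nodes converge on finite time intervals to the solution of $N_m\dot x_m=\text{inflow}-\text{outflow}$, with flows evaluated at $x$. Put $\xi_i=N_i(x_i-\mu_i)$, which is zero at terminals. The flow on $(i,j)$ at $x$ exceeds its equilibrium value by
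\[
\pi_{ij}\lambda_{ij}\big[(1-\mu_j)\,\xi_i/N_i-x_i\,\xi_j/N_j\big].
\]
Thus $\xi$ solves the forward equation of a time-dependent Markov chain that is killed at terminals. The chain jumps from $i$ to $j$ at rate $\pi_{ij}\lambda_{ij}(1-\mu_j)/N_i$, and back at rate $\pi_{ij}\lambda_{ij}x_i(t)/N_j$. All rates are bounded. By Lemma~\ref{lem:basic}(b), each active node has a path of constant positive rates to a consumer. So the chance of being killed in unit time is bounded below, and $\|\xi(t)\|_1\to0$ exponentially from every initial state.

The only invariant measure of the differential equation is therefore the point mass at $\mu$. Every weak limit of the stationary distributions is such an invariant measure \citep{BL11}, which proves convergence. For the converse, expected inflow equals expected outflow under a stationary distribution, and this identity passes to the limit.\done

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

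We first record a fact about any two configurations. If a link $e$ joins $i$ and $m$, then
\begin{equation}\label{eq:link}
\Delta\mu_i\ge0,\quad\Delta\mu_m<0,\quad W(i,e)>0\qquad\Longrightarrow\qquad F(i,e)>0.
\end{equation}
If $e=(i,m)$, then $w'_e>0$, so $\mu_i'>0$ and
$f'_e=\pi_e\mu'_i(1-\mu'_m)>\pi_e\mu_i(1-\mu_m)\ge f_e$.
If $e=(m,i)$, then $w_e>0$, so $\mu_i<1$ and
$f_e=\pi_e\mu_m(1-\mu_i)>\pi_e\mu'_m(1-\mu'_i)\ge f'_e$.
This proves \eqref{eq:link}.

Suppose that $S$ has properties (a)--(c), and let $\mathcal F$ be the forest in (b). By (c), $F(i,e)\le0$ and $W(i,e)\le0$ whenever $i\in S$ and the other end of $e$ is outside $S$. Hence any link with $F(i,e)>0$ or $W(i,e)>0$ for some $i\in S$ belongs to $\mathcal F$.

Split $S$ into three parts. Let $S_-$ consist of the middlemen with $\mu'_m<\mu_m$. Let $S_0$ consist of the middlemen with $\mu'_m=\mu_m=0$, which meet no link of $\mathcal F$. Let $S_+$ be the rest. By (a), (c) and Lemma~\ref{lem:basic}(b), $S$ contains a consumer, so $S_+$ is nonempty.

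Every $i\in S_+$ has a link $e(i)$ with $W(i,e(i))>0$. Otherwise its outgoing rents would weakly fall and its incoming rents would weakly rise. Since $\mu'_i\ge\mu_i$, formula \eqref{eq:R} would give $R'_i\le R_i$. But $i$ is not an idle middleman of the primed solution, so $R'_i=N'_i(v'_i-b'_i)>R_i$.

Contract each connected component of $\mathcal F$ restricted to $S_-$ to a point. The result is still a forest. We construct a walk in it, starting in $S_+$. From $i\in S_+$, follow $e=e(i)$. There are two cases.
\begin{enumerate}
\item The link leads to $j\in S_+$. Then $W(j,e)<0$, so $e(j)\ne e$.
\item The link leads to a node $m$ in a component $B$ of $S_-$. By \eqref{eq:link}, $F(m,e)<0$. Both flows are balanced on $B$, so there is another link $g$, with exactly one endpoint $m'$ in $B$, such that $F(m',g)>0$. It lies in $\mathcal F$, so its other endpoint $j$ is in $S_+$. Follow it. Since $F(j,g)<0$, \eqref{eq:link} gives $W(j,g)\le0$, and so $e(j)\ne g$.
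\end{enumerate}
The walk continues forever and never returns along the link that it has just used. This is impossible in a finite forest.\done

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Part (i).}
Take any patient solutions at costs $C$ and $C'$, where $\|C'-C\|_\infty\le\eta$ and $n^2\eta<\gamma(C)$. We claim that
\begin{equation}\label{eq:lip}
\|v'-v\|_\infty\le n\eta.
\end{equation}
Suppose $\max_i\Delta v_i>n\eta$. List the numbers $\Delta v_i$ in decreasing order. Let $S$ consist of the nodes before the first gap larger than $\eta$, or of all nodes if there is no such gap. On $S$, $\Delta v$ is positive and varies by at most $(n-1)\eta$.

Property (a) of Lemma~\ref{lem:comp} follows from \eqref{eq:Rv}. A link inside $S$ that carries flow in either solution has $|z_e|\le n\eta$, so (b) follows from \eqref{eq:forest}. A link leaving $S$ has $z'_e<z_e\le0$, so $f'_e=y'_e=0$. A link entering $S$ has $z_e<z'_e\le0$, so $f_e=w_e=0$. Thus (c) holds, a contradiction. If $\min_i\Delta v_i<-n\eta$, exchange the two solutions, still checking (b) at $(v,C)$. This proves \eqref{eq:lip}.

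With $\eta=0$, we see that all patient solutions at a tie-free $C$ have the same prices $v^*=v^*(C)$. With $\eta=K\rho$, part (i) follows from \eqref{eq:shift} and Lemma~\ref{lem:basic}(c).

\subsubsection*{Part (ii).}
Take two equilibria at $(C,\delta)$, with $y=z^+/\rho$ and $y'=(z')^+/\rho$. By part (i), $\|\Delta v\|_\infty\le2nK\rho$. Moreover, a link with $z_e\ge0$ or $z'_e\ge0$ has a gain from trade in $[-2nK\rho,0]$ at the prices $v^*$. By \eqref{eq:patient} and \eqref{eq:forest}, these links form a forest. It contains every link on which $F$, $W$ or $Y$ is nonzero.

All neighbors of a middleman are terminals, so
\begin{equation}\label{eq:two}
N_i\Delta v_i=\sum_eW(i,e)\ \text{ at terminals},\qquad N_m\Delta v_m=\sum_eY(m,e)\ \text{ at middlemen}.
\end{equation}
Note that $Y(i,e)>0$ implies $\Delta v_j>\Delta v_i$, where $j$ is the other end of $e$.

Call $(i,e)$ a \emph{departure} if $i$ is a terminal and $W(i,e)\Delta v_i>0$. By \eqref{eq:two}, every terminal with $\Delta v_i\ne0$ has a departure. We show that any departure extends, without backtracking, to a terminal $j$ with $\Delta v_j\ne0$, reached by a link $g$ such that $(j,g)$ is not a departure. By symmetry assume $\Delta v_i>0$.

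If $e$ leads to a terminal $j$, then $Y(i,e)=W(i,e)>0$. So $\Delta v_j>0>W(j,e)$, and we take $g=e$. Otherwise $e$ leads to a middleman $m$. Recall that $w_{pm}=\pi_{pm}(1-\mu_m)y_{pm}$ and $w_{mc}=\pi_{mc}\mu_my_{mc}$. Below, $j$ is the terminal at the other end of the chosen link $g$ at $m$.
\begin{enumerate}
\item $\Delta v_m\le0$. Then $\Delta v_m<\Delta v_i$, and $y_e$ or $y'_e$ is positive, so $Y(m,e)>0$. Together with $W(i,e)>0$, this forces $\Delta\mu_m<0$. By \eqref{eq:two} some $g\ne e$ has $Y(m,g)<0$. Then $\Delta v_j<0$, and $W(j,g)\ge0$ because $\Delta\mu_m<0$.
\item $\Delta v_m>0$ and $\Delta\mu_m\ge0$. By \eqref{eq:two} some $g$ has $Y(m,g)>0$. Then $\Delta v_j>0$, and $W(j,g)\le0$ because $\Delta\mu_m\ge0$. In particular $g\ne e$.
\item $\Delta v_m>0$ and $\Delta\mu_m<0$. By \eqref{eq:link} and balance, some $g\ne e$ has $F(m,g)>0$, and \eqref{eq:link} then gives $W(j,g)\le0$. If $g$ leaves $m$, then $\lambda'_g>\lambda_g$, so $z'_g\ge0\ge z_g$. If $g$ enters $m$, these inequalities are reversed. Either way $\Delta v_j\ge\Delta v_m>0$.
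\end{enumerate}
A departure would thus start an infinite non-backtracking walk in a forest. Hence $\Delta v=0$ at all terminals. If $\Delta v_m>0$ at a middleman, then all $Y(m,e)\le0$, contradicting \eqref{eq:two}. The case $\Delta v_m<0$ is symmetric. So $v=v'$. Prices determine the payoffs of terminals directly, and those of middlemen through \eqref{eq:u}.

\subsubsection*{Part (iii).}
We use three standard facts about semialgebraic sets \citep[Chapter 2]{BCR98}. They are closed under projections and Boolean operations. Their boundaries have measure zero. A semialgebraic function on an open set is continuously differentiable on an open semialgebraic subset of full measure. The set of pairs consisting of $C$ and a patient solution at $C$ is semialgebraic.

\medskip
{\bf Step 1.} {\it Let $C$ be tie-free, and obtain $C'$ by strictly raising the cost of one link $e=(i,j)$. If a patient solution at $C$ has $\lambda_e<1$, then every patient solution at $C'$ has $f'_e\le f_e$.}

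Suppose $f'_e>f_e$. Then $z'_e=0\ge z_e$, so $\Delta v_j>\Delta v_i$. Also $y_e=w_e=0$.

If $\max\Delta v>0$, let $S$ be the set of maximizers. Then $i\notin S$, so $e$ either enters $S$ or misses it, and $e$ satisfies (c) of Lemma~\ref{lem:comp}. The other links, and the nodes of $S$, satisfy the hypotheses as in part (i) with $\eta=0$.

Otherwise $\min\Delta v<0$. Let $S$ be the set of minimizers. Now $j\notin S$, so $e$ either leaves $S$ or misses it, and the hypotheses hold with the two solutions exchanged. Both cases contradict the lemma.

\medskip
{\bf Step 2.} {\it If two patient solutions at a tie-free $C$ have different flows, then, after possibly exchanging them, some link has $\lambda_e<1$ and $f_e<f'_e$.}

Suppose not. Then on each link where the flows differ, the solution with the smaller flow has trade probability one. So the product $\mu_{\rm tail}(1-\mu_{\rm head})$ moves strictly in the same direction as the flow. For a link $e$ joining $i$ and $j$, in either direction, this gives
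\[
F(i,e)>0\quad\Longrightarrow\quad\Delta\mu_i>0\ \text{ or }\ \Delta\mu_j<0.
\]
The difference $\Delta f$ is nonzero, balanced, and supported on the forest of links tight at $v^*$. Hence there is a path $i_0,\dots,i_r$ between two terminals along which $F(i_s,e_s)>0$, where $e_s$ joins $i_s$ and $i_{s+1}$. Since $\Delta\mu_{i_0}=0$, we obtain in turn $\Delta\mu_{i_1}<0,\dots,\Delta\mu_{i_r}<0$. But $\Delta\mu_{i_r}=0$.

\medskip
{\bf Step 3.} {\it For almost all $C$, all patient solutions have the same flow.}

Let $B_e$ be the semialgebraic set of tie-free costs that admit two solutions with $\lambda_e<1$ and $f_e<f'_e$. Assign to each point of $B_e$ a rational number in such an interval $(f_e,f'_e)$. By Step 1, two points that differ only in coordinate $e$ receive different rationals. Thus every line in direction $e$ meets $B_e$ in a countable set, and $B_e$ has measure zero by Fubini's theorem. Now apply Step 2.

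\medskip
{\bf Step 4.} {\it For almost all $C$, the tuple $(v,\mu,f,y)$ is unique.}

Let $\cO$ be an open semialgebraic set of full measure, consisting of tie-free costs, on which the flow is unique and the set of links tight at $v^*(C)$ is locally constant. Fix $C\in\cO$. By Lemma~\ref{lem:basic}(b) and (d), every middleman satisfies
\[
\mu_m=\max_{(m,j)\text{ tight}}\frac{f_{mj}}{\pi_{mj}(1-\mu_j)},
\]
where an empty maximum is zero. This determines $\mu$, by induction in order of decreasing price. The rents $w$ are unique as well. Otherwise the links where two rent vectors differ would form a nonempty forest of links with positive flow. The net rents would differ at a leaf, contradicting equality in \eqref{eq:Rv}.

Thus $y_e=w_e/f_e$ is unique where $f_e>0$. If $f_e=0$, then $y_e=0$ unless $e$ leaves an idle middleman $m$. For such $m$, equation \eqref{eq:node} reads
\[
N_mv^*_m=\sum_j\pi_{mj}(1-\mu_j)y_{mj},
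\]
and the $y_{mj}$ have coefficient zero in all other node equations. Suppose $m$ has two tight outgoing links $e$ and $g$. Transfer the term of $e$ in this sum to $g$, and set $\lambda_g=1$ and $\lambda_e=y_e=0$. The result is a patient solution, and it remains one when $C_e$ is raised slightly. Then $e$ ceases to be tight, contrary to local constancy. So $m$ has at most one tight outgoing link, and $y$ is unique.

\medskip
{\bf Step 5.} Shrink $\cO$, keeping it open and of full measure, so that $(v,\mu,f,y)$ is a continuously differentiable function of the costs. Denote its last component by $\hat y(\cdot)$. Fix $C\in\cO$ and a closed ball around it in $\cO$, of radius $r_0$ in the maximum norm. Let $\Lambda$ be a Lipschitz constant of $\hat y$ on this ball.

Suppose $K\rho\le r_0$ and $\Lambda\rho<1$. By \eqref{eq:shift}, every equilibrium satisfies
\[
y=\hat y(C+\rho y).
\]
Two equilibria therefore satisfy $\|y-y'\|_\infty\le\Lambda\rho\|y-y'\|_\infty$, so $y=y'$. They are then patient solutions at the same point of $\cO$, and so have the same outcome. An equilibrium exists by Lemma~\ref{lem:exist}. Its outcome converges as $\rho\to0$, because $C+\rho y\to C$.\done

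\subsection{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

Take patient solutions before and after the change, with primes denoting the latter. Removing consumer $c$ is equivalent to setting $V_c=0$, since a solution without $c$ extends by $v_c=0$. If a producer is added, extend the old configuration by zero on the new links.

Suppose that $\max\Delta v>0$ over the old nodes, and let $S$ be the set of old nodes attaining it. Properties (b) and (c) of Lemma~\ref{lem:comp} hold on old links as in the proof of \eqref{eq:lip}. A new link can only enter or miss $S$, and it has $f_e=w_e=0$.

It remains to check (a). For a non-consumer $i\in S$ we have $N'_iv'_i>N_iv_i\ge R_i$. For a consumer $c\in S$ we have $v_c-V_c<v'_c-V'_c\le0$ and $N_c\ge N'_c$, so $R_c<N'_c(v'_c-V'_c)$. This contradicts the lemma.\done

\subsection{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

(i) Links with positive flow are tight, so they form a forest. By Lemma~\ref{lem:basic}, an active middleman has a path to a consumer along which $y>0$. By induction along the path, each of its links has $\lambda=1$, positive flow and positive rent. In particular, both ends of a delayed link lie in clusters that contain terminals. Delayed links have zero rent, so after clusters are contracted they form a forest on at most $|\cP|+|\cC|$ points.

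\medskip
(ii) Number the nodes $0,\dots,\ell+1$, and let $N$ be the common population. Since $v_{\ell+1}-v_0\le L<V$, one of the terminals has nonzero net rent. So the flow is positive and all links are tight. By (i), every link but the first has $\lambda=1$.

Put $g=f/\pi$ and suppose $g<3/16$. From $\mu_i=g/(1-\mu_{i+1})$, backward induction gives $\mu_i\le4g/3<1/4$ for $i\ge1$. Then $\lambda_{01}=g/(1-\mu_1)<1$. Hence $w_{01}=0$, $v_0=0$ and $v_i\le v_{\ell+1}=L$. By \eqref{eq:Rv},
\[
w_{i,i+1}=\mu_iNv_i+\frac{\mu_i}{1-\mu_i}\,w_{i-1,i}\le\frac43gNL+\frac13w_{i-1,i}.
\]
All rents are therefore at most $2gNL$. Finally, $N(V-L)=w_{\ell,\ell+1}\le2gNL$.\done

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

In these networks an active middleman has $\mu_m=A/(A+B)$, where $A=\sum_p\pi_{pm}\lambda_{pm}$ and $B=\sum_c\pi_{mc}\lambda_{mc}$. Fix a patient solution, with prices $v^*$. Write $z(x)$ for the gains from trade at prices $x$.

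\subsubsection*{Part (i).}
The algorithm keeps a step $\epsilon\in\{1,\frac12,\frac14,\dots\}$ and prices $x\ge v^*$ that are multiples of $\epsilon$ and satisfy $z(x)\le0$. Initially $\epsilon=1$ and $x_i=\lceil\bar V\rceil$ for all $i$. Put $q_i=x_i-\epsilon$. In this part, tight means tight at $x$.

A \emph{certificate} is a nonempty set $S$ that no tight link leaves, together with a configuration whose flow uses only tight links inside $S$, such that
\begin{equation}\label{eq:cert}
R_i\le N_i(q_i-b_i)\qquad\text{for all }i\in S.
\end{equation}
If there is a certificate, the algorithm lowers $x$ by $\epsilon$ on $S$. Otherwise it halves $\epsilon$.

\medskip
{\it Lowering is safe.} Let $\tilde x$ be the new prices. Links that are not tight have $z_e(x)\le-\epsilon$, so $z(\tilde x)\le0$. A node minimizing $q$ on $S$ receives no flow in the certificate, so its net rent is nonnegative. By \eqref{eq:cert}, $q\ge0$ on $S$.

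Suppose $v^*-\tilde x$ has a positive maximum, attained exactly on $U$. Then $U\subseteq S$. Apply Lemma~\ref{lem:comp} to $U$, with the patient solution primed. Property (a) follows from \eqref{eq:cert}. Links inside $U$ that carry either flow have $z_e(\tilde x)=0$, which gives (b). Links leaving $U$ have $z_e(v^*)<0$, and links entering $U$ have $z_e(\tilde x)<0$, which gives (c). This contradiction shows that $\tilde x\ge v^*$.

\medskip
{\it If $\max(x-v^*)\ge\epsilon$, there is a certificate.} Let $S$ be the set of maximizers. No tight link leaves $S$, and no link entering $S$ carries flow in the patient solution. Keep that solution's $\lambda$ and $w$ on the links inside $S$ with positive flow, and set them to zero elsewhere. An active middleman in $S$ keeps all its suppliers. If it also keeps an outlet, its recomputed inventory weakly rises. If it does not, cancel its purchases too, so that its net rent is zero. Consumers in $S$ keep all their rents. No net rent on $S$ increases, so \eqref{eq:cert} follows from \eqref{eq:Rv} and $v^*\le q$ on $S$.

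\medskip
It follows that $0\le x-v^*<\epsilon$ whenever $\epsilon$ is about to be halved. There are at most $n\lceil\bar V\rceil$ reductions with $\epsilon=1$, and at most $n$ with each later step size.

\medskip
{\it Finding a certificate.} A certificate without terminals exists exactly when some middleman has $q_m\ge0$ and no tight outgoing link. Otherwise, try each terminal as the root of its tree of tight links.

For a terminal $i$, consider sets and configurations in the subtree of $i$ that include $i$ and meet all requirements of a certificate within that subtree, except possibly \eqref{eq:cert} at $i$. Let $\sigma_i$ be the largest value of $N_i(q_i-b_i)-R_i$ among them. A certificate containing the root exists exactly when the root has $\sigma\ge0$.

A child producer $p$ may always be left out. It can be included only if $\sigma_p\ge0$, and the rent on its parent link is then at most $\sigma_p$. A child consumer $c$ must be included along with its parent, and the rent on its parent link must be at least $\sigma_c^-$. Hence $\sigma_i$ equals $N_i(q_i-b_i)$ plus one contribution from each child, as follows.
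\begin{itemize}
\item A producer $p$ contributes $\sigma_p^+$, and a consumer $c$ contributes $-\sigma_c^-$.
\item For a middleman $m$, let $I$ be its child producers with $\sigma_p\ge0$, and let $J$ be its child consumers with $\sigma_c<0$. Put $\alpha=\sum_{I}\sigma_p$ and $\beta=\sum_J\sigma_c^-$. Then add $i$ to $I$ if it is a producer, and to $J$ if it is a consumer. If $I$ or $J$ is empty, $m$ contributes zero. Otherwise let $A$ and $B$ be the total probabilities of the links between $m$ and $I$, and between $m$ and $J$. Set
\[
\bar\mu=\frac A{A+B},\qquad s=N_mq_m+\frac\alpha{1-\bar\mu}-\frac\beta{\bar\mu}.
\]
The contribution is $\bar\mu s^+$ if $i$ is a consumer, and $-(1-\bar\mu)s^-$ if $i$ is a producer.
\end{itemize}
We justify the second rule. If $I$ is empty, then $i$ is a consumer that $m$ cannot supply, and we leave $m$ out. If $J$ is empty, then $i$ is a producer and $q_m\ge0$, and we include $m$ as an idle node.

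In the remaining case, every link to a child in $J$ needs positive rent and so has $\lambda=1$. The same holds for the link to a consumer $i$ if it contributes anything. All suppliers lie in $I$. Thus $\mu_m\le\bar\mu$. Since \eqref{eq:R} is nonincreasing in $\mu_m$, condition \eqref{eq:cert} at $m$ bounds the contribution by the stated amount. The bound is attained by using $\lambda=1$ on the links to $I\cup J$, with rents $\sigma_p$ and $\sigma_c^-$ on the child links. The exception is a consumer $i$ with $s<0$, where we leave $m$ out.

The recursion also constructs the certificate. Each $\sigma_i$ is a sum of at most $n$ terms $N_j(q_j-b_j)$, each multiplied by at most $n$ ratios of sums of link probabilities. All numbers therefore have polynomial length, which proves (i).

\subsubsection*{Part (ii).}
In a mean payoff game, Max and Min move a token along the arcs of a finite directed graph with integer weights. Each vertex has an owner, who chooses the next arc, and at least one outgoing arc. Max wins if the lower limit of the average weight is nonnegative.

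By subdividing arcs we may assume that the owners alternate. Number the arcs $a=0,\dots,k-1$, and replace each weight $g_a$ by $2^kg_a+2^a$. Directed cycles of nonnegative weight become positive, and negative ones stay negative. Now subtract a large multiple of $2^k$ from the arcs of Max, and add the same number to the arcs of Min. This changes no directed cycle's weight. Arcs of Max then have weight $-L_a$ and arcs of Min have weight $L_a$, with $L_a\ge2$.

Make each Max vertex a producer, and each Min vertex a consumer with value $V=10k\max_aL_a$. For each arc $a$ between $p$ and $c$, in either direction, add a middleman $m$ and links $(p,m)$ and $(m,c)$ with costs $1$ and $L_a-1$. The costs are tie-free, because a nonempty signed sum of distinct $L_a$ is nonzero modulo $2^k$. Let all populations be 1 and put $\theta=1/(20k)$. Choose $\pi_{pm}/\pi_{mc}=\theta$ for arcs of Max, and $\pi_{pm}/\pi_{mc}=1/\theta$ for arcs of Min.

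All rents are at most $V$, by \eqref{eq:Rv} at the terminals. At an active middleman,
\[
\frac{w_{mc}}{\mu_m}-\frac{w_{pm}}{1-\mu_m}=v^*_m\in[0,V].
\]
On an arc of Min with $w_{pm}>0$ we have $(1-\mu_m)/\mu_m\le\theta$, so $w_{pm}\le\theta V$. On an arc of Max with $w_{mc}>0$ we have $\mu_m/(1-\mu_m)\le\theta$, so $w_{mc}\le2\theta V$. Each terminal thus draws at most $V/10$ of its payoff from the opponent's arcs. A terminal whose payoff exceeds $V/10$ must own an arc that carries flow, and on that arc $v^*_c-v^*_p=L_a$. On every arc, $v^*_c-v^*_p\le L_a$.

Suppose the starting vertex has price at least $V/4$. Let Max choose an arc that carries flow at every producer with price above $V/10$. Her moves raise the price by $L_a$, and the moves of Min lower it by at most $L_a$. Following shortest paths from the start, we see that all reachable vertices have price at least $V/4-k\max_aL_a>V/10$. Summing price changes around any reachable directed cycle shows that its weight is nonnegative, and hence so was its original weight. So Max wins.

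Symmetrically, Min wins if the starting price is at most $3V/4$. The starting price therefore exceeds $3V/4$ when Max wins, and is below $V/4$ when Min wins. An approximation to within $V/4$ decides the game.\done

\end{document}
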